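# Tracking under Adversarial Dynamics: The Preview an Efficient Learner Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic tracking in which an adversary chooses both the targets and the transition matrices. The learner sees $W$ rounds ahead and competes with a uniformly stable class of affine policies. Any state can be steered to zero in $\nu$ rounds with amplification at most $\kappa$. Assuming local pseudorandom generators with polynomial stretch, we show that when $W<\nu$, no polynomial-time learner guarantees regret $\mathrm{poly}(\text{dimension})\cdot T^{1-\delta}$ for any $\delta>0$. This is a computational lower bound of the kind asked for by Abbasi-Yadkori, Bartlett and Kanade (2014). The threshold is exact: for fixed $\nu$ and $\kappa$, preview $W=\nu$ allows regret independent of $T$ in polynomial time. If the regret must be a polynomial in the dimension whose degree does not depend on $\nu$ and $\kappa$, a preview of order $\nu+\log\kappa$ is necessary under the same assumption. It is also sufficient for convex classes with efficient projections.

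## 1. Introduction

Suppose that a drone follows a vehicle through gusty weather. Neither the route of the vehicle nor the response of the drone to its commands is known far in advance, although sensors may reveal both for the next few moments. Even when a good feedback law exists and can be learned in principle, learning it may take too much computation. We ask how far ahead the drone must see for this obstacle to disappear.

The dynamics and losses are

$$x_{t+1}=A_tx_t+B_ta_t,\qquad \ell_t(x,a)=(x-g_t)^\top Q(x-g_t)+a^\top a,$$

where $x_t\in\mathbb R^n$, $a_t\in\mathbb R^d$, $x_1=0$, $Q\succ0$ and $\|g_t\|\le G$. A learner with *preview* $W$ knows the horizon $T$ and sees $(A_s,B_s,g_s)$ exactly, for all $s\le t+W$, before it chooses $a_t$. Its actions are unconstrained. A policy $\pi=(K,c)$ plays $-Kx+c$ in state $x$ and generates a trajectory $(x_t^\pi,a_t^\pi)$. The regret with respect to a class $\Pi$ is

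$$R_T=\sup\Big\{\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(x_t^\pi,a_t^\pi)\Big\}.$$

The supremum is over sequences $(A_t,B_t,g_t)_{t\ge1}$ that satisfy the stability and $(\nu,\kappa)$-controllability assumptions of Section 3.

Abbasi-Yadkori et al. (2014) study this problem without preview. For a finite, uniformly stable class they obtain regret $O(\sqrt{T\log|\Pi|}+\log|\Pi|)$ by maintaining a weight for each policy. They ask for either an efficient no-regret algorithm or a computational lower bound.

Later work gives fast rates for fixed dynamics (Foster and Simchowitz, 2020; Xu, 2026). For changing dynamics, Gradu et al. (2020) compete efficiently with disturbance-based policies. Minasyan et al. (2021) show that such policies do not subsume state feedback when the dynamics change. They also prove that offline optimization over state feedback is NP-hard, and point out that this leaves improper learning open.

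Work on preview mostly compares with the best action sequence. For uniformly controllable time-varying systems, Lin et al. (2021) bound this stronger regret by $O(\lambda^WT)$, for some $\lambda<1$ and all sufficiently large $W$. The bound is linear in $T$ for constant $W$. A preview of order $\log T$ is needed for bounded regret against that benchmark (Yu et al., 2020).

We determine how much preview an efficient learner needs against affine policies. The lower bounds below assume local pseudorandom generators and hold for $Q=I$ and the class $\|K\|,\|c\|\le1$.

1. For $W<\nu$, no efficient learner has regret $\mathrm{poly}(n,d)\,T^{1-\delta}$. In particular, this holds without preview (Corollary 2).
2. For $W=\nu$, the regret and the number of operations per round can both be made $(n+d)^{O(\log\nu\kappa)}$, independently of $T$ (Theorem 7). For fixed $\nu$, the order $\log\kappa$ of the regret exponent is optimal under a quantitative form of the generator assumption.
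3. For a fixed exponent, preview $\Omega(\nu+\log\kappa)$ is necessary. If $\Pi$ is closed and convex, preview $O(\nu+\log\kappa)$ gives regret at most $\min\{n,d\}$, using one projection onto $\Pi$ per round (Theorem 9).

The lower bound makes a feedback policy multiply secret bits. Parities were used for hardness in finite adversarial MDPs by Abbasi-Yadkori et al. (2013), and local generators for hardness of improper learning by Daniely and Vardi (2021). Here the policy also pays for every intermediate state of its computation, while the learner can exploit its preview in a controllable system.

Our algorithms improve a provisional trajectory by local gradient steps. This idea, including the fact that one step consumes a preview equal to the controllability index, is due to Li et al. (2019) for fixed dynamics. We construct such steps for changing dynamics, and show that their gain pays for learning the nonconvex family of feedback trajectories.

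## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and finite sequences, and for the induced norm of matrices. The Frobenius norm is $\|\cdot\|_F$. Unless stated otherwise, $O(\cdot)$ hides only $\|Q\|$, $\|Q^{-1}\|$ and the constants $\rho,b,K',C'$ of Assumption A1. A possibly randomized learner is *efficient* if, for fixed $\nu,\kappa,W$, it runs in time polynomial in $n$, $d$, $T$ and the bit length of the data.

## 3. Tracking with a Short Preview

The first assumption is essentially the stability condition of Abbasi-Yadkori et al. (2014).

**Assumption A1. (Uniform stability)** There are known constants $\rho\in(0,1)$ and $b,K',C'>0$ such that, for all $t$ and all $(K,c)\in\Pi$,

$$\|A_t-B_tK\|\le\rho,\qquad\|B_t\|\le b,\qquad\|K\|\le K',\qquad\|c\|\le C'.$$

The learner is given one policy $(K_0,c_0)\in\Pi$.

It follows that $\|A_t\|\le\rho+bK'$ and $\|x_t^\pi\|\le X:=bC'/(1-\rho)$.

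**Assumption A2. ($(\nu,\kappa)$-controllability)** There are known integers $\nu\ge1$ and $\kappa\ge2$ such that, for every $s$ and $\xi$, some actions take $x_s=\xi$ to $x_{s+\nu}=0$ with

$$\sum_{t=s}^{s+\nu-1}\big(\|x_t\|^2+\|a_t\|^2\big)\le\kappa^2\|\xi\|^2.$$

This follows from the usual uniform lower bound on the $\nu$-step controllability Gramians.

The hardness assumption concerns the generator of Goldreich (2000). Fix a predicate $P:\{\pm1\}^k\to\{\pm1\}$ and draw a uniform seed $\omega\in\{\pm1\}^m$. A *sample* is a pair $(S,y)$, where $S$ is a uniform ordered $k$-tuple of distinct elements of $\{1,\dots,m\}$. It is *planted* if $y=P(\omega_S)$, and *random* if $y$ is an independent uniform sign. Samples are independent given the seed.

**Assumption A3. (Local pseudorandom generators)** For every integer $q\ge2$ there is a predicate, of constant arity $k(q)$, such that no randomized polynomial-time algorithm distinguishes $m^q$ planted samples from $m^q$ random samples with advantage above $1/3$ for all large $m$.

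This is the main assumption of Daniely and Vardi (2021). The conjecture of Applebaum and Lovett (2016) on XOR-MAJ predicates gives it with $k(q)=O(q)$.

**Theorem 1.** *Suppose that A3 holds. Fix a rational $\rho\in(0,1)$, and let $Q=I$, $b=G=1$ and $\Pi=\{(K,c):\|K\|\le1,\ \|c\|\le1\}$. There is a constant $C_\rho$ with the following property. Let the integers $\nu\ge1$, $\kappa\ge2$, $W\ge0$ and $q\ge2$ satisfy*

$$\text{(a) } W<\nu\qquad\text{or}\qquad\text{(b) } \log\kappa\ge C_\rho\,(W+k(q)).$$

*Then there is $\epsilon>0$ such that every efficient learner with preview $W$ has $R_T>\epsilon T$ for infinitely many $n$, with $d\le2n$ and $T=\Theta(n^{q-1})$. Here $\epsilon$ and the constants in $\Theta$ depend only on $\rho,W,q$. The hard sequences satisfy A1 and A2, and $A_t$ is constant in $t$.*

**Corollary 2.** *In the setting of Theorem 1, suppose that an efficient learner with preview $W$ has $R_T=O((n+d)^pT^{1-\delta})$, where $p\ge0$, $\delta\in(0,1]$, and the hidden constant may depend on $\nu,\kappa,W$. Then*

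$$W\ge\nu\qquad\text{and}\qquad\log\kappa<C_\rho\big(W+k(\lfloor p/\delta\rfloor+2)\big).$$

*Proof.* Take $q=\lfloor p/\delta\rfloor+2$. For $d\le2n$ and $T=\Theta(n^{q-1})$ the assumed bound is $o(T)$, so both (a) and (b) must fail. □

For fixed $p$ and $\delta$, the corollary gives $W=\Omega(\nu+\log\kappa)$. If $k(q)=O(q)$, it also shows that a horizon-free bound at a fixed preview requires $p=\Omega(\log\kappa)$ as $\kappa\to\infty$.

The proof uses only $2^{O(n)}$ policies. Against these, the bound of Abbasi-Yadkori et al. (2014) is $O(\sqrt{nT}+n)$ without preview, so the obstruction is computational.

## 4. Analysis

Let $P$ be the predicate for $q$, and let $k=k(q)$. By Parseval's identity, there is a set $I\subseteq\{1,\dots,k\}$ such that

$$\widehat P(I)=\mathbb E\Big[P(\xi)\prod_{i\in I}\xi_i\Big],\qquad \xi\text{ uniform in }\{\pm1\}^k,$$

has absolute value at least $2^{-k/2}$. Define

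$$h=|I|,\quad H=W+1,\quad k'=k+H+1,\quad\alpha=\frac\rho3,\quad\zeta=2^{-k-1},\quad\Delta=\frac{\alpha^{2(k+H)}\zeta^2}{3k'}.$$

Take $\sigma=0$ if (a) holds, and $\sigma=1/\kappa$ otherwise. Since $\log(8/\Delta)=O(W+k)$, we can choose $C_\rho$ so that in both cases

$$2\sigma^2\le\Delta/4.\tag{1}$$

In particular, $\sigma\le\alpha$.

**The system.** The state has $H$ blocks $x^1,\dots,x^H$, each with coordinates $0,\dots,m$. The action is $(u,f^1,\dots,f^H)$, with blocks of the same size. Thus $n=H(m+1)$ and $d\le2n$. For permutation matrices $U_t$, let

$$x^1_{t+1}=\alpha U_tu_t+\sigma f^1_t,\qquad x^i_{t+1}=\alpha x^{i-1}_t+\sigma f_t^i\quad(2\le i\le H).\tag{2}$$

Here $A$ is constant, $\|A\|\le\alpha$ and $\|B_t\|\le2\alpha$, so A1 holds.

If $\sigma=0$, zero actions clear the state in $H\le\nu$ rounds, with energy at most $\frac98\|\xi\|^2$. If $\sigma=1/\kappa$, the action $u=0$, $f=-\kappa A\xi$ clears it in one round, with energy at most $(1+\alpha^2\kappa^2)\|\xi\|^2\le\kappa^2\|\xi\|^2$. Hence A2 holds in both cases.

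**The sequence.** Given samples $(S_j,y_j)_{j=1}^M$, let $\tau_j=j(h+1)$ and $T=\tau_M+H\le k'M$. Sample $j$ is encoded as follows.

- Let $i_1,\dots,i_h$ be the entries of $S_j$ at the positions in $I$, and put $i_0=i_{h+1}=0$.
- For $l=0,\dots,h$, the matrix $U_{\tau_j-h+l}$ swaps coordinates $i_l$ and $i_{l+1}$.
- The target $g_{\tau_j+H}$ equals $y_j$ at coordinate $0$ of block $H$, and is zero elsewhere.

All remaining targets are zero, and all remaining $U_t$ are the identity.

### 4.1. Bounding the Loss of the Best Policy

Call a seed *balanced* if $|\sum_i\omega_i|\le m^{2/3}$. A uniform seed is balanced with probability $1-o(1)$.

**Lemma 3.** *For large $m$ and every balanced seed, some $\pi\in\Pi$ has expected total loss at most $(1-\Delta)M$ on planted samples.*

*Proof.* Consider the policy

$$u=\operatorname{diag}(0,\omega)\,x^1+\gamma e_0,\qquad f=0,\qquad \gamma=\operatorname{sign}(\widehat P(I))\,\frac{\alpha^{k+H}\zeta}{3k'},$$

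where $e_0$ is the unit vector of coordinate $0$. This policy belongs to $\Pi$. By (2), $\|u_t\|\le|\gamma|/(1-\alpha)\le\frac32|\gamma|$. Hence

$$\|x_t\|^2+\|u_t\|^2\le\tfrac94\gamma^2\sum_{i\ge0}\alpha^{2i}\le3\gamma^2.$$

Coordinate $0$ of $u_t$ always equals $\gamma$. Each swap moves a coordinate without mixing it with any other. By induction on $l\le h$, coordinate $i_l$ of $u_{\tau_j-h+l}$ is therefore $\gamma\alpha^l\omega_{i_1}\cdots\omega_{i_l}$. With $\chi_j=\omega_{i_1}\cdots\omega_{i_h}$, coordinate $0$ of $x^H_{\tau_j+H}$ is $\gamma\alpha^{h+H}\chi_j$. Expanding the squares, the total loss is at most

$$M+3\gamma^2k'M-2\gamma\alpha^{h+H}\sum_{j=1}^My_j\chi_j.$$

For a balanced seed, the law of $\omega_{S_j}$ is within $o(1)$ of uniform in total variation. So $\operatorname{sign}(\widehat P(I))\,\mathbb E[y_j\chi_j]\ge\zeta$ for large $m$. Since $h\le k$, the expected loss is at most $M(1+\Delta-2\Delta)$. □

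The small bias $\gamma$ is essential. The policy pays $O(\gamma^2)$ for its intermediate states and gains an amount linear in $|\gamma|$.

### 4.2. Bounding the Loss of the Learner

For a run of the learner, let $\hat y_j$ be coordinate $0$ of $\alpha^HU_{\tau_j}u_{\tau_j}$, and let $\bar y_j$ be its projection onto $[-1,1]$. Define

$$V=\frac1M\sum_{j=1}^M(\bar y_j-y_j)^2\in[0,4].$$

**Lemma 4.** *On every run, $MV\le(1+2\sigma^2)\sum_t\ell_t(x_t,a_t)$. On random samples, $\mathbb EV\ge1$.*

*Proof.* Let $f_{ji}$ be coordinate $0$ of $f^i_{\tau_j+i-1}$. By (2), the tracking error at coordinate $0$ of block $H$ in round $\tau_j+H$ is

$$\varepsilon_j=\hat y_j-y_j+\sigma\sum_{i=1}^H\alpha^{H-i}f_{ji}.$$

By the Cauchy–Schwarz inequality,

$$(\bar y_j-y_j)^2\le(\hat y_j-y_j)^2\le(1+2\sigma^2)\Big(\varepsilon_j^2+\sum_if_{ji}^2\Big).$$

The numbers $\varepsilon_j^2$ and $f_{ji}^2$ are distinct summands of the total loss, which proves the first claim.

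The action $u_{\tau_j}$ is chosen from the data of rounds up to $\tau_j+H-1$, and these do not involve $y_j$. For random samples, $y_j$ is thus independent of $\bar y_j$, and $\mathbb E(\bar y_j-y_j)^2\ge1$. □

### 4.3. Putting Everything Together

*Proof of Theorem 1.* Let $M=m^{q-1}$ and $\epsilon=\Delta/(4k')$. Suppose that an efficient learner has $R_T\le\epsilon T\le\Delta M/4$ for all large $m$.

Split $m^q$ samples into $m$ groups of size $M$. Run the learner on each group with fresh randomness, and average the resulting values of $V$. This takes time polynomial in $m$.

For random samples, the values are independent with mean at least $1$. For planted samples, condition on a balanced seed. The values are again independent, and Lemmas 3 and 4 with (1) bound their mean by

$$(1+\Delta/4)(1-\Delta+\Delta/4)\le1-\Delta/2.$$

By Chebyshev's inequality, comparing the average with $1-\Delta/4$ distinguishes the two cases with advantage $1-o(1)$. This contradicts A3. □

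## 5. Matching Algorithms

This section assumes only A1 and A2. The algorithms are deterministic, and their bounds hold for every target sequence, regardless of $G$.

Write $z=(z_t)_{t\le T}$ with $z_t=(x_t,a_t)$. Let $J=\operatorname{diag}(Q,I)$ and $\langle z,z'\rangle_J=\sum_tz_t^\top Jz_t'$. We use the same notation for single rounds, and a star denotes the adjoint in this inner product. With $\bar g_t=(g_t,0)$, the total loss is $L(z)=\|z-\bar g\|_J^2$.

A sequence is *feasible* if it starts from $x_1=0$ and obeys the dynamics. The feasible sequences form a subspace $\mathcal M$. Controllability provides a local, generally oblique, projection onto it.

**Lemma 5.** *There is a linear map $N$ with range $\mathcal M$ such that $Nz=z$ for $z\in\mathcal M$, and $\|N\|_J\le\Lambda$ for a known $\Lambda=O(\kappa\sqrt\nu)$. Given the dynamics up to round $t+\nu$, one can compute $(Ny)_t$ from $y_{t-\nu},\dots,y_t$, and $(N^*y)_t$ from $y_t,\dots,y_{t+\nu}$, with $\mathrm{poly}(n,d,\nu)$ operations.*

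The proof is in Appendix A. Both algorithms simulate a feasible *plan* $z^0$ that runs $W$ rounds ahead, and correct it using the residual

$$r=N^*(z^0-\bar g).$$

The corrected sequence $z$ is feasible, so playing its actions produces its states. We write $[x]$ for the projection of $x$ onto the ball of radius $X$. Note that $\|[x]-x_t^\pi\|\le\|x-x_t^\pi\|$.

### 5.1. Preview $\nu$

For $v=(v_t)$, let $Ev$ be the feasible sequence with actions $a_t=-K_0x_t+v_t$. Then $z^\pi=Ev^\pi$, where $v_t^\pi=(K_0-K)x_t^\pi+c$. The map $E$ is causal, and its blocks satisfy $\|E_{t,s}v\|_J\le\beta_{t-s}\|v\|$, where

$$\beta_0=1,\qquad\beta_j=b\,(\|Q\|+K'^2)^{1/2}\rho^{j-1}\quad(j\ge1).$$

Let $\Gamma=\sum_{j\ge0}(j+\nu)\beta_j=O(\nu)$. Young's inequality gives $\|Ev\|_J\le\Gamma\|v\|$.

We approximate $v_t^\pi$ by running $\pi$ for a few rounds from a state of the plan. The result is a polynomial in $\pi$, which we linearize as in improper kernel methods (Shalev-Shwartz et al., 2011). Starting from the plan makes the error proportional to the distance between the plan and the policy. This is why the degree need not grow with $T$.

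**Lemma 6.** *There are matrices $\Psi_t$, computable from the dynamics and the plan before round $t$, and vectors $\theta^\pi$, such that $\|\Psi_t\|\le F$, $\|\theta^\pi\|\le D$, and the errors $e_t=\Psi_t\theta^\pi-v_t^\pi$ satisfy*

$$\|e\|\le\frac{\|z^0-z^\pi\|_J}{2\Gamma\Lambda}\qquad\text{for all }\pi\in\Pi.\tag{3}$$

*The known bounds $F$ and $D$, the size of $\Psi_t$, and the cost of computing it are all $(n+d)^{O(\log\nu\kappa)}$.*

The proof is in Appendix A. Let $\Xi_t=\sum_{s\le t}E_{t,s}\Psi_s$. This matrix is computed recursively, by driving the stabilized system with the columns of $\Psi_t$.

> Set $\eta=1/(6\Gamma^2\Lambda^2F^2)$ and $\theta_1=\dots=\theta_{\nu+1}=0$. For $t=1,\dots,T$:
>
> 1. Extend the plan to round $\min\{t+\nu,T\}$, using $a_s^0=-K_0x_s^0+\Psi_s\theta_s$.
> 2. Compute $r_t$ and play the action of $z_t=z_t^0-\Lambda^{-2}(Nr)_t$.
> 3. Set $\nabla_t=\Xi_t^\top Jr_t$ and $\theta_{t+\nu+1}=\theta_{t+\nu}-\eta\nabla_t$.

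*Figure 1. The algorithm for preview $\nu$.*

**Theorem 7.** *Under A1 and A2, the algorithm in Figure 1 uses preview $\nu$. For every $T$, its regret and its number of arithmetic operations per round are at most $(n+d)^{O(\log\nu\kappa)}$.*

*Proof.* The preview and the operation count follow from Lemmas 5 and 6. Fix $\pi$ and let $w=z^0-z^\pi\in\mathcal M$. The correction gives

$$L(z)=L(z^0)-2\Lambda^{-2}\|r\|_J^2+\Lambda^{-4}\|Nr\|_J^2\le L(z^0)-\Lambda^{-2}\|r\|_J^2.$$

Since $Nw=w$, we have $L(z^0)-L(z^\pi)=2\langle r,w\rangle_J-\|w\|_J^2$. Therefore

$$L(z)-L(z^\pi)\le2\langle r,w\rangle_J-\|w\|_J^2-\Lambda^{-2}\|r\|_J^2.\tag{4}$$

Now $w_t=\sum_{s\le t}E_{t,s}\big(\Psi_s(\theta_s-\theta^\pi)+e_s\big)$. As in online learning with memory (Anava et al., 2015), we separate learning from movement. Write $\langle r,w\rangle_J=S_1+S_2+S_3$, where

$$\begin{aligned}
S_1&=\sum_t\nabla_t^\top(\theta_{t+\nu}-\theta^\pi),\\
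S_2&=\sum_t\sum_{s\le t}\big\langle r_t,\,E_{t,s}\Psi_s(\theta_s-\theta_{t+\nu})\big\rangle_J,\\
S_3&=\langle r,Ee\rangle_J.
\end{aligned}$$

We have $\|\nabla_t\|\le\Gamma F\|r_t\|_J$. Telescoping $\|\theta_{t+\nu}-\theta^\pi\|^2$ gives

$$2S_1\le D^2/\eta+\eta\Gamma^2F^2\|r\|_J^2.$$

With $r_t=0$ for $t\le0$, the update gives $\|\theta_{t-j}-\theta_{t+\nu}\|\le\eta\Gamma F\sum_{i=1}^{j+\nu}\|r_{t-i}\|_J$. By the Cauchy–Schwarz inequality,

$$S_2\le\eta\Gamma F^2\sum_{j\ge0}\beta_j\sum_{i=1}^{j+\nu}\sum_t\|r_t\|_J\|r_{t-i}\|_J\le\eta\Gamma^2F^2\|r\|_J^2.$$

Finally, (3) gives

$$2S_3\le\frac{\|r\|_J\|w\|_J}{\Lambda}\le\frac{\|r\|_J^2}{4\Lambda^2}+\|w\|_J^2.$$

Substituting these bounds and the value of $\eta$ in (4),

$$L(z)-L(z^\pi)\le6\Gamma^2\Lambda^2F^2D^2-\frac{\|r\|_J^2}{4\Lambda^2}.\tag{5}$$

The first term is $(n+d)^{O(\log\nu\kappa)}$. □

### 5.2. Preview $O(\nu+\log\kappa)$

A longer preview permits a much stronger correction, after which linear regression suffices for learning. Let $P_{\mathcal M}$ be the $J$-orthogonal projection onto $\mathcal M$, and let $z^{\rm opt}=P_{\mathcal M}\bar g$ be the best trajectory in hindsight. We approximate $P_{\mathcal M}$ by powers of a banded matrix, in the manner of Demko et al. (1984).

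**Lemma 8.** *There are a block tridiagonal matrix $Y$ and a constant $\lambda\in(0,1)$ such that $\|Y^j-P_{\mathcal M}\|_J\le\lambda^j$ for all $j\ge0$. Row $t$ of $Y$ is computed from the dynamics of rounds $t-1$ and $t$. The constant $\lambda$ depends only on $\rho,b,K',\|Q\|,\|Q^{-1}\|$.*

The proof is in Appendix A. The independence of $\lambda$ from $\kappa$ is what lets us match the lower bound. Below, we identify a policy with the matrix $[K\ \ c]$.

> Set $\eta=1/(1+X^2)$ and $\pi_1=\dots=\pi_{W+1}=(K_0,c_0)$. For $t=1,\dots,T$:
>
> 1. Extend the plan to round $\min\{t+W,T\}$, using $\pi_s=(K_s,c_s)$ in round $s$.
> 2. Play the action $a_t$ of $(x_t,a_t)=z_t=z_t^0-(NY^{W-\nu}r)_t$.
> 3. With $\phi_t=(-[x_t],1)$, let $\pi_{t+W+1}$ be the Frobenius projection onto $\Pi$ of $\pi_t-\eta(\pi_t\phi_t-a_t)\phi_t^\top$.

*Figure 2. The algorithm for a longer preview.*

The update interleaves $W+1$ copies of least mean squares, a standard way to handle delay (Weinberger and Ordentlich, 2002).

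**Theorem 9.** *Assume A1 and A2, and let $\Pi$ be closed and convex. There is $C_0=O(1)$ such that, if $W\ge\nu+C_0\log(\nu\kappa)$, the algorithm in Figure 2 has*

$$R_T\le\min\{n,d\}\,\lambda^{W-\nu}\qquad\text{for every }T.$$

*It uses preview $W$. Each round takes one projection onto $\Pi$ and a number of operations polynomial in $n,d,W$, of absolute degree.*

*Proof.* The value $z_t$ uses $r_s$ only for $s\le t+W-\nu$. It therefore uses the plan and the data only up to round $t+W$. The operation count follows from Lemmas 5 and 8.

*The correction contracts.* We have $NP_{\mathcal M}=P_{\mathcal M}$ and $P_{\mathcal M}N=N$. Taking adjoints gives $r=N^*(z^0-z^{\rm opt})$ and $P_{\mathcal M}r=z^0-z^{\rm opt}$. Hence

$$z-z^{\rm opt}=N(P_{\mathcal M}-Y^{W-\nu})N^*(z^0-z^{\rm opt}).$$

With $\vartheta=\Lambda^2\lambda^{W-\nu}$, this yields

$$\|z-z^{\rm opt}\|_J\le\vartheta\,\|z^0-z^{\rm opt}\|_J.\tag{6}$$

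*The plan follows any policy that the learner follows.* Fix $\pi=(K,c)$. Let $p_t=(\pi_t-\pi)\phi_t$ and

$$o_t=a_t-\pi\phi_t=a_t-a_t^\pi+K([x_t]-x_t^\pi).$$

Then $\|o\|=O(\|z-z^\pi\|_J)$. Since $\eta\|\phi_t\|^2\le1$ and projections are nonexpansive,

$$\begin{aligned}
\|\pi_{t+W+1}-\pi\|_F^2&\le\|\pi_t-\pi\|_F^2-2\eta\,p_t^\top(p_t-o_t)+\eta\|p_t-o_t\|^2\\
&=\|\pi_t-\pi\|_F^2-\eta\|p_t\|^2+\eta\|o_t\|^2.
\end{aligned}$$

This is the energy inequality of Hassibi et al. (1996). The squared Frobenius diameter of $\Pi$ is $O(\min\{n,d\})$. Summing over $t$ gives

$$\|p\|^2\le\|o\|^2+O(B^2),\qquad B^2:=(W+1)\min\{n,d\}.$$

Let $v_t=p_t+(K_t-K)([x_t]-x_t^\pi)$. Direct substitution gives

$$\begin{aligned}
a_t^0-a_t^\pi&=-K_t(x_t^0-x_t^\pi)+v_t,\\
x_{t+1}^0-x_{t+1}^\pi&=(A_t-B_tK_t)(x_t^0-x_t^\pi)+B_tv_t.
\end{aligned}$$

As $\pi_t\in\Pi$, Assumption A1 and Young's inequality give $\|z^0-z^\pi\|_J=O(\|v\|)$. Thus, for some $C_1,C_2=O(1)$,

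$$\|z^0-z^\pi\|_J\le C_1\|z-z^\pi\|_J+C_2B.\tag{7}$$

*Combining the two bounds.* Let $d_1=\|z-z^{\rm opt}\|_J$ and $d_2=\|z^\pi-z^{\rm opt}\|_J$. By (6), (7) and the triangle inequality,

$$d_1\le\vartheta\big(C_1d_1+(C_1+1)d_2+C_2B\big).$$

Since $\Lambda^2=O(\nu\kappa^2)$, we can choose $C_0$ so that $W-\nu\ge C_0\log(\nu\kappa)$ implies

$$\vartheta(C_1+1)\le\tfrac13\qquad\text{and}\qquad\tfrac92C_2^2\Lambda^4(W+1)\lambda^{W-\nu}\le1.$$

Then $d_1\le\frac12d_2+\frac32\vartheta C_2B$. By the Pythagorean theorem,

$$L(z)-L(z^\pi)=d_1^2-d_2^2\le\tfrac92\vartheta^2C_2^2B^2\le\min\{n,d\}\,\lambda^{W-\nu}.\qquad\square$$

For the class $\Pi$ of Theorem 1, both algorithms can also be run with polynomially many bit operations (Appendix A). The upper and lower bounds therefore apply in the same computational model.

## 6. Conclusions and Future Work

If local pseudorandom generators exist, the $\sqrt T$ guarantee of Abbasi-Yadkori et al. (2014) for adversarial dynamics has no efficient counterpart with polynomial dependence on the dimension. This remains true for controllable systems with preview $\nu-1$. One more round of preview allows bounded regret in polynomial time, for fixed $\nu$ and $\kappa$. There is a second threshold as well. For the class of Theorem 1 and any fixed $p\ge1$ and $\delta\in(0,1]$, the least preview that allows efficient regret $O((n+d)^pT^{1-\delta})$ is $\Theta(\nu+\log\kappa)$.

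The lower bound concerns polynomial rates, and does not exclude efficient learners whose average regret vanishes more slowly. We have not determined the constant in the second threshold. It would also be useful to know whether the upper bounds survive noisy previews or constraints on the actions.

## A. Proofs

*Proof of Lemma 5.* Let $\mathcal D_s\xi$ be the state-action sequence of least Euclidean norm that takes $x_s=\xi$ to $x_{s+\nu}=0$, extended by zero outside rounds $s,\dots,s+\nu-1$. It is the least-norm solution of a linear system, so it is linear in $\xi$ and computable from the dynamics of those rounds. By A2, $\|\mathcal D_s\|\le\kappa$.

Let $\mathcal I_s(\xi,a)$ equal $(\xi,a)$ in round $s$ and zero elsewhere. Define

$$N_s(\xi,a)=\mathcal I_s(\xi,a)+\mathcal D_{s+1}(A_s\xi+B_sa)-\mathcal D_s\xi,\qquad Ny=\sum_{s=1}^TN_sy_s,$$

restricted to rounds $1,\dots,T$.

The first two terms of $N_s(\xi,a)$ together form a trajectory that starts from $\xi$ in round $s$, and so does $\mathcal D_s\xi$. Their difference has state zero in round $s$ and obeys the dynamics in every round. It is therefore feasible, and it is supported on rounds $s,\dots,s+\nu$. This gives the locality claims for $N$ and $N^*$.

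If $z$ is feasible, the sum telescopes:

$$Nz=z+\mathcal D_{T+1}x_{T+1}-\mathcal D_1x_1=z\quad\text{on rounds }1,\dots,T.$$

Finally, $\|N_s\|=O(\kappa)$, and at most $\nu+1$ terms overlap in any round. Hence $\|Ny\|^2\le(\nu+1)\sum_s\|N_sy_s\|^2=O(\nu\kappa^2)\|y\|^2$. Passing to the $J$-norm changes only the constant. □

*Proof of Lemma 6.* Let $h$ be the least positive integer with

$$2K'\|Q^{-1}\|^{1/2}\rho^h\le\frac1{2\Gamma\Lambda}.$$

Then $h=O(\log\nu\kappa)$. Set $A_s=0$, $B_s=0$ and $x_s^0=0$ for $s\le0$. For $u=(u_0,K,c)\in\mathbb R^{1+dn+d}$, define

$$M_s(u)=\begin{pmatrix}u_0&0\\B_sc&u_0A_s-B_sK\end{pmatrix},\qquad R(u)=\begin{pmatrix}c&u_0K_0-K\end{pmatrix}.$$

Both are linear in $u$. There is thus a matrix $\Psi_t$, with $(1+dn+d)^{h+1}$ columns, such that

$$\Psi_t(u^0\otimes\dots\otimes u^h)=R(u^0)M_{t-1}(u^1)\cdots M_{t-h}(u^h)\begin{pmatrix}1\\ [x^0_{t-h}]\end{pmatrix}.$$

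Each column is obtained by inserting coordinate vectors. It takes $h+1$ matrix-vector products to compute and has norm $2^{O(h)}$. Put $\theta^\pi=(1,K,c)^{\otimes(h+1)}$, so that $\|\theta^\pi\|^2\le(1+dK'^2+C'^2)^{h+1}$. This gives the bounds on $F$, $D$, the size and the cost.

By construction, $\Psi_t\theta^\pi=(K_0-K)\hat x_t+c$, where $\hat x_t$ results from running $\pi$ from the state $[x^0_{t-h}]$ in round $t-h$. For $t\le h$ we have $\hat x_t=x_t^\pi$, so $e_t=0$. For $t>h$, A1 gives

$$\|e_t\|\le2K'\rho^h\|x^0_{t-h}-x^\pi_{t-h}\|\le\frac{\|z^0_{t-h}-z^\pi_{t-h}\|_J}{2\Gamma\Lambda}.$$

Squaring and summing proves (3). □

*Proof of Lemma 8.* Define $(Zz)_1=x_1$ and $(Zz)_t=x_t-A_{t-1}x_{t-1}-B_{t-1}a_{t-1}$ for $2\le t\le T$. Then $\ker Z=\mathcal M$, and $\|Zz\|^2\le\mu_+\|z\|_J^2$ for a constant $\mu_+$.

For any $v$, the equation $Zz=v$ is solved by

$$x_1=v_1,\qquad x_t=(A_{t-1}-B_{t-1}K_0)x_{t-1}+v_t,\qquad a_t=-K_0x_t.$$

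This solution has $\|z\|_J^2\le\|v\|^2/\mu_-$, where $\mu_-=(1-\rho)^2/(\|Q\|+K'^2)$. If $y$ is $J$-orthogonal to $\mathcal M$, then $y$ has the least $J$-norm among the solutions of $Zz=Zy$. Hence $\|Zy\|^2\ge\mu_-\|y\|_J^2$.

The block tridiagonal matrix $J^{-1}Z^\top Z$ is self-adjoint in the $J$-inner product, with quadratic form $\|Zz\|^2$. Its kernel is $\mathcal M$, and its other eigenvalues lie in $[\mu_-,\mu_+]$. We may assume $\mu_+\ge2\mu_-$. Take $Y=I-J^{-1}Z^\top Z/\mu_+$ and $\lambda=1-\mu_-/\mu_+$. □

*Finite precision.* Let the data be rational, and use rational upper bounds for $X,\Gamma,\Lambda,F,\mu_+$. The only remaining nonrational operations are the projections. Replace each projection by a rational point of the same set, within distance $1/(T(n+d))$, with $O(\log(T(n+d)))$ bits per entry. For Euclidean and spectral norm balls, such a point can be found in polynomial time.

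Given these points, all other quantities are computed exactly by linear recursions of polynomial size whose coefficients have polynomial bit length. They therefore have polynomial bit length themselves.

In Figure 1, rounding adds $O(1)$ to the right side of (3), and hence $O(\Gamma\|r\|_J)$ to (5). The negative term in (5) absorbs this at a cost of $O(\Gamma^2\Lambda^2)$. In Figure 2, rounding adds $O(1/T)$ to each energy inequality and $O(1)$ to the bounds on $\|o\|$ and $\|v\|$, so (7) holds with a larger $C_2$. Both theorems therefore remain valid, with adjusted constants.
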